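\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lo}{\mathcal{L}_{\mathrm{o}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of hypocoercivity for Langevin dynamics]{A short proof of
sharp hypocoercive convergence for underdamped Langevin dynamics via a bounded
quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the explicit $L^2$ convergence theorem of Fan,
Li and Lu for the underdamped Langevin dynamics with potential $U$ and friction
$\gamma>0$. If the position marginal of the Gibbs measure $\mu$ has spectral gap
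at least $m>0$ and $\nabla^2U\ge-K\,\mathrm{Id}$ with $K\ge0$, we show that
mean-zero solutions of the Kolmogorov equation obey
\begin{equation*}
  \norm{f(t)}_{L^2(\mu)}\le e^{-\Lambda(t-2/\sqrt m)_+}\norm{f_0}_{L^2(\mu)},
  \qquad
  \Lambda=\frac{m\gamma}{\gamma^2+2\gamma\sqrt m+4m+K}.
\end{equation*}
This one bound implies their estimate, prefactor included, for every value of
their shift parameter, and its rate is larger. The proof tests the equation
against three functions and integrates the derivative of a bounded quotient. It
needs no modified norm, no spectral calculus and no auxiliary parameter.
\end{abstract}

\maketitle

\section{Introduction}

The underdamped Langevin dynamics with friction $\gamma>0$ is the diffusion on
$\RR^d\times\RR^d$ given by
\begin{equation*}
  \mathrm dX_t=V_t\ud t,\qquad
  \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud W_t,
\end{equation*}
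with $W_t$ a standard Brownian motion. We take a potential $U\in C^2(\RR^d)$
that tends to $+\infty$ at infinity and for which $e^{-U}$ is integrable. The
dynamics then preserves the probability measure $\mu=\mu_x\otimes\kappa$, where
$\mu_x(\mathrm dx)\propto e^{-U(x)}\ud x$ and $\kappa$ is the standard Gaussian
law of the velocity. All functions below are real. The symbols
$\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(\mu)$, with the Euclidean
norm on vectors and the Hilbert--Schmidt norm on matrices. We view $L^2(\mu_x)$
as a subspace of $L^2(\mu)$, and write $L^2_0$ for the functions of mean zero.

Observables evolve by the backward Kolmogorov equation
\begin{equation}\label{eq:kolmogorov}
  \partial_tf=\LL f,\qquad
  \LL=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).
\end{equation}
As in \cite{FLL}, $\LL$ stands for the closure in $L^2(\mu)$ of this operator on
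$C_c^\infty(\RR^{2d})$. It generates a strongly continuous semigroup of
contractions \cite[Theorem~3.5]{GS16}, which maps $L^2_0(\mu)$ into itself
because $\ip{\LL f}{1}=0$. We make two assumptions, with constants $m>0$ and
$K\ge0$:
\begin{align}
  m\norm{g}^2&\le\norm{\nabla_xg}^2
  &&\text{whenever } g\in L^2_0(\mu_x)\text{ and }\nabla_xg\in L^2(\mu_x),
  \label{eq:poincare}\\
  \nabla^2U(x)&\ge-K\,\mathrm{Id}
  &&\text{for all }x\in\RR^d. \label{eq:hessian}
\end{align}

We prove that exponential decay sets in after a delay of at most $2/\sqrt m$,
whatever the values of $\gamma$ and $K$. Write $a_+=\max\{a,0\}$.

\begin{theorem}\label{thm:main}
Let $U$ be as above and satisfy \eqref{eq:poincare} and \eqref{eq:hessian}. Let
$\gamma>0$, $f_0\in L^2_0(\mu)$ and $f(t)=e^{t\LL}f_0$. Then, for all $t\ge0$,
\begin{equation}\label{eq:delay}
  \norm{f(t)}\le
  \exp\Bigl(-\Lambda\Bigl(t-\frac2{\sqrt m}\Bigr)_{\!+}\Bigr)\norm{f_0},
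  \qquad
  \Lambda:=\frac{m\gamma}{\gamma^2+2\gamma\sqrt m+4m+K}.
\end{equation}
\end{theorem}

A comparison of constants then gives the main theorem of Fan--Li--Lu in full.

\begin{coro}[{\cite[Theorem~1]{FLL}}]\label{cor:FLL}
For $\alpha\ge0$, set
\begin{equation*}
  s_\alpha=\frac m{m+\alpha},\qquad
  c_\alpha=\sup_{\lambda\ge m}\frac{\sqrt\lambda}{\alpha+\lambda},\qquad
  C_\alpha=(2+2Kc_\alpha^2)^{1/2},
\end{equation*}
and
\begin{equation*}
  q_{\alpha,\gamma}
  =\frac{4s_\alpha\gamma c_\alpha}{4s_\alpha+(\gamma c_\alpha+C_\alpha)^2},
  \qquad
  \Lambda_{\alpha,\gamma}
  =\frac{s_\alpha^2\gamma}
  {4s_\alpha+(\gamma c_\alpha+C_\alpha)^2+4s_\alpha\gamma c_\alpha}.
\end{equation*}
Then $q_{\alpha,\gamma}<1$ and, in the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:FLL}
  \norm{f(t)}\le
  \Bigl(\frac{1+q_{\alpha,\gamma}}{1-q_{\alpha,\gamma}}\Bigr)^{1/2}
  e^{-\Lambda_{\alpha,\gamma}t}\,\norm{f_0},\qquad t\ge0.
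\end{equation}
\end{coro}

Both statements are proved in Section~\ref{sec:proof}, where we also see that
$\Lambda>\Lambda_{\alpha,\gamma}$ for all $\alpha$ and $\gamma$. The rate
$\Lambda$ is asymptotic to $\gamma/(4+K/m)$ at low friction and to $m/\gamma$ at
high friction. Its largest value is
\begin{equation*}
  \frac{\sqrt m}{2\bigl(1+\sqrt{4+K/m}\bigr)},
  \qquad\text{attained at}\quad\gamma=\sqrt{4m+K}.
\end{equation*}
For convex $U$ this is $\sqrt m/6$, compared with about $\sqrt m/11.7$ in
\cite{FLL}. The gain in the constants is a by-product. The order of the rate has
been known since \cite{CLW}, and the contribution of this note is the proof.

\subsection*{Related work}
The proof of \eqref{eq:FLL} in \cite{FLL} follows the modified $L^2$ method of
H\'erau \cite{Herau} and Dolbeault--Mouhot--Schmeiser \cite{DMS09,DMS15}, with a
corrector that depends on the shift $\alpha$. We keep two of its ingredients:
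the cross term at $\alpha=0$, called $J$ below, and the use of Bochner's identity
to exploit \eqref{eq:hessian}. Lu--Luo \cite{LuLuo} build on the corrector bounds
of \cite{FLL} to study R\'enyi divergences. Their Lemma~3.3 already estimates the
error term by $\norm{\nabla_vf}$, and our inequality \eqref{eq:test3} is its
counterpart at zero shift. For relative entropy, the role of $J$ is played by
the Wasserstein current of Lu \cite{Lu}. Li--Lu \cite{LiLu} prove an entropic
analogue of \eqref{eq:virial} for this current and integrate it in time.

A second approach rests on space--time Poincar\'e inequalities. It was introduced
by Albritton--Armstrong--Mourrat--Novack \cite{AAMN}, and Cao--Lu--Wang \cite{CLW}
used it to obtain the rate $\Lambda$ up to a universal factor. It requires solving
a divergence equation on a time slab. Eberle--L\"orler \cite{EL} recently avoided
that step by bounding the singular value gap of two independent copies of the
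process and applying Wei's quantitative Gearhart--Pr\"uss theorem \cite{Wei}.
Their route gives the prefactor $e^{\pi/2}$, whereas the prefactor in
\eqref{eq:FLL} tends to $1$ as $\gamma\to0$ and as $\gamma\to\infty$.

Differentiating a quadratic form divided by the squared norm of the solution is a
classical device. It underlies Pr\"ufer's angle in Sturm--Liouville theory
\cite{Prufer} and the logarithmic convexity method of Agmon--Nirenberg \cite{AN}.
We have not seen it applied to the present problem, nor have we seen the
reduction of the whole family \eqref{eq:FLL} to one estimate with a delay.

\section{Hypocoercivity estimate \`a la Pr\"ufer}\label{sec:quotient}

Let $\Pi_vf=\int f(\cdot,v)\ud\kappa(v)$. In the notation of \cite{FLL}, we split
$f$ into the orthogonal parts $f_S=\Pi_vf$ and $f_F=f-f_S$. Since $\kappa$ has
mean zero and identity covariance, any $h=h(x)$ with $\nabla_xh\in L^2(\mu_x)$
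satisfies
\begin{equation}\label{eq:linear}
  \norm{v\cdot\nabla_xh}=\norm{\nabla_xh},\qquad
  |\ip{f}{v\cdot\nabla_xh}|\le\norm{f_F}\,\norm{\nabla_xh}.
\end{equation}

For $U\in C^2(\RR^d)$, the overdamped generator
$\Lo=\Delta_x-\nabla U\cdot\nabla_x$ on $C_c^\infty(\RR^d)$ has a self-adjoint
closure in $L^2(\mu_x)$ \cite{BKR}, for which we use the same symbol. The
identities $\ip{\Lo h}{1}=0$ and $\ip{-\Lo h}{h}=\norm{\nabla_xh}^2$ pass from
$C_c^\infty(\RR^d)$ to $D(\Lo)$. By \eqref{eq:poincare}, it follows that
$-\Lo\ge m$ on $L^2_0(\mu_x)$, so that $-\Lo$ has a bounded inverse there. It
also follows that
$\norm{\nabla_xh}^2\le m^{-1/2}\norm{\Lo h}\,\norm{\nabla_xh}$, that is,
\begin{equation}\label{eq:gradient}
  \norm{\nabla_xh}\le m^{-1/2}\norm{\Lo h},\qquad h\in D(\Lo).
\end{equation}

For nonzero $f\in L^2_0(\mu)$, define
\begin{equation}\label{eq:def}
  h:=(-\Lo)^{-1}f_S,\qquad
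  J:=\ip{f}{v\cdot\nabla_xh},\qquad
  \theta:=\frac{2J}{\norm f^2}.
\end{equation}
By \eqref{eq:linear} and \eqref{eq:gradient}, the quotient $\theta$ is bounded:
\begin{equation}\label{eq:bounded}
  |\theta|\le\frac{2\norm{f_F}\,\norm{f_S}}{\sqrt m\,\norm f^2}
  \le\frac1{\sqrt m}.
\end{equation}
We will show that, along a solution of \eqref{eq:kolmogorov},
\begin{equation}\label{eq:key}
  \dot\theta\ge1-\frac r\Lambda,
  \qquad\text{where}\quad r:=-\frac{\mathrm d}{\mathrm dt}\log\norm f
\end{equation}
is the instantaneous decay rate. Thus $\theta$ increases whenever the norm decays
too slowly. As $\theta$ is confined to an interval of length $2/\sqrt m$,
integrating \eqref{eq:key} gives Theorem~\ref{thm:main}.

The harmonic oscillator explains the name of this section. For $d=1$ and
$U=mx^2/2$, equation \eqref{eq:kolmogorov} has solutions
$f=R(t)\bigl(\sqrt m\,x\cos\varphi(t)+v\sin\varphi(t)\bigr)$, for which
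\begin{equation*}
  r=\gamma\sin^2\varphi,\qquad
  \dot\varphi=\sqrt m-\gamma\sin\varphi\cos\varphi,\qquad
  \theta=\frac{\sin2\varphi}{\sqrt m}.
\end{equation*}
The Pr\"ufer angle $\varphi$ crosses the undamped direction $\sin\varphi=0$ at
speed $\sqrt m$. Inequality \eqref{eq:key} expresses the same effect for a
general potential.

For comparison, \cite{FLL} works with
$\frac12\norm f^2-\varepsilon\ip{\mathcal A_\alpha f}{f}$, where
$\ip{\mathcal A_0f}{f}=J$. That proof bounds three operators built from
$\mathcal A_\alpha$, by spectral calculus, a polar decomposition, and the
identification of an adjoint whose norm is found from Gaussian fourth moments.
It then selects $\varepsilon$ through a $2\times2$ eigenvalue problem and
concludes by norm equivalence and Gr\"onwall's lemma. Here the first stage is
replaced by one integration by parts formula, and the second by the quotient
rule. The shift plays no part in the analysis.

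\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:FLL}}
\label{sec:proof}

Two classical inequalities will be used. The Gaussian Poincar\'e inequality
\cite[Proposition~4.1.1]{BGL}, applied at each $x$, says that
\begin{equation}\label{eq:gauss}
  \norm{f_F}\le\norm{\nabla_vf}
  \qquad\text{whenever } f,\nabla_vf\in L^2(\mu).
\end{equation}
For $h\in C_c^\infty(\RR^d)$, the relation
$\nabla_x\Lo h=\Lo\nabla_xh-\nabla^2U\,\nabla_xh$ and \eqref{eq:hessian} give
Bochner's inequality
\begin{equation}\label{eq:bochner}
  \norm{\Lo h}^2=-\ip{\nabla_x\Lo h}{\nabla_xh}
  \ge\norm{\nabla_x^2h}^2-K\norm{\nabla_xh}^2.
\end{equation}

\subsection*{Three test functions}
We pair $\LL f$ with $f$, with a function $h(x)$, and with $v\cdot\nabla_xh$.

\begin{lemma}\label{lem:test}
Let $M:=\bigl(1+(K+\gamma^2)/m\bigr)^{1/2}$. For all $f\in D(\LL)$ and
$h\in D(\Lo)$, we have $\nabla_vf\in L^2(\mu)$ and
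\begin{align}
  \ip{\LL f}{f}&=-\gamma\norm{\nabla_vf}^2,\label{eq:test1}\\
  \ip{\LL f}{h}&=-\ip{f}{v\cdot\nabla_xh},\label{eq:test2}\\
  \ip{\LL f}{v\cdot\nabla_xh}
  &\ge\ip{f}{-\Lo h}-M\norm{\nabla_vf}\,\norm{\Lo h}.\label{eq:test3}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $f\in C_c^\infty(\RR^{2d})$ and $h\in C_c^\infty(\RR^d)$. For
every smooth $g(x,v)$, integration by parts gives
\begin{equation*}
  \ip{\LL f}{g}
  =\ip{\nabla_xf}{\nabla_vg}-\ip{\nabla_vf}{\nabla_xg+\gamma\nabla_vg}.
\end{equation*}
The choice $g=f$ is \eqref{eq:test1}. The choice $g=h$ is \eqref{eq:test2},
because $\ip{\nabla_vf}{\nabla_xh}=\ip{f}{v\cdot\nabla_xh}$. For
$g=v\cdot\nabla_xh$, the first term on the right equals $\ip{f}{-\Lo h}$, and
\eqref{eq:bochner} and \eqref{eq:gradient} give
\begin{equation*}
  \norm{\nabla_xg+\gamma\nabla_vg}^2
  =\norm{(\nabla_x^2h)v+\gamma\nabla_xh}^2
  =\norm{\nabla_x^2h}^2+\gamma^2\norm{\nabla_xh}^2
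  \le M^2\norm{\Lo h}^2.
\end{equation*}
So \eqref{eq:test3} follows from the Cauchy--Schwarz inequality.

By \eqref{eq:test1}, the map $f\mapsto\nabla_vf$ is continuous from the graph norm
of $\LL$ to $L^2(\mu)$. By \eqref{eq:linear} and \eqref{eq:gradient}, so is
$h\mapsto v\cdot\nabla_xh$ from the graph norm of $\Lo$. Both operators are
closures from $C_c^\infty$, so the three statements extend to their domains.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Fix $T>0$. By density we may take $f_0\in D(\LL)\cap L^2_0(\mu)$, so that $f(t)$
stays in $D(\LL)$ and is $C^1$ in $L^2_0(\mu)$. We may also assume $f(T)\ne0$, and
then $f(t)\ne0$ on $[0,T]$. Define $h$, $J$ and $\theta$ from $f(t)$ by
\eqref{eq:def}. Then $h$ is $C^1$ in the graph norm of $\Lo$, with
$-\Lo\dot h=\Pi_v\LL f$, and
\begin{equation*}
  \dot J=\ip{\LL f}{v\cdot\nabla_xh}+\ip{f}{v\cdot\nabla_x\dot h}.
\end{equation*}
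By \eqref{eq:test3}, the first term is at least
\begin{equation*}
  \norm{f_S}^2-M\norm{\nabla_vf}\,\norm{f_S}
  \ge\tfrac12\norm{f_S}^2-\tfrac12M^2\norm{\nabla_vf}^2.
\end{equation*}
For the second, we apply \eqref{eq:test2} and \eqref{eq:linear} to $\dot h$:
\begin{equation*}
  \norm{\nabla_x\dot h}^2=\ip{\LL f}{\dot h}
  =-\ip{f}{v\cdot\nabla_x\dot h}\le\norm{f_F}\,\norm{\nabla_x\dot h}.
\end{equation*}
Hence the second term equals $-\norm{\nabla_x\dot h}^2\ge-\norm{f_F}^2$. Adding the
two bounds and using $\norm{f_S}^2=\norm f^2-\norm{f_F}^2$ and \eqref{eq:gauss},
we get
\begin{equation}\label{eq:virial}
  2\dot J\ge\norm f^2-(3+M^2)\norm{\nabla_vf}^2.
\end{equation}
By \eqref{eq:test1}, the decay rate is
$r=\gamma\norm{\nabla_vf}^2/\norm f^2\ge0$. The quotient rule, \eqref{eq:virial}
and \eqref{eq:bounded} now yield
\begin{equation*}
  \dot\theta=\frac{2\dot J}{\norm f^2}+2r\theta
  \ge1-\Bigl(\frac{3+M^2}\gamma+\frac2{\sqrt m}\Bigr)r=1-\frac r\Lambda,
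\end{equation*}
which is \eqref{eq:key}. Integrating over $[0,T]$, we find
\begin{equation*}
  \frac2{\sqrt m}\ge\theta(T)-\theta(0)
  \ge T+\frac1\Lambda\log\frac{\norm{f(T)}}{\norm{f_0}}.
\end{equation*}
Together with $\norm{f(T)}\le\norm{f_0}$, this is \eqref{eq:delay}. \qed

\subsection*{Proof of Corollary~\ref{cor:FLL}}
Write $s,c,C,q$ for $s_\alpha,c_\alpha,C_\alpha,q_{\alpha,\gamma}$. We have
$0<s\le1$, and the choice $\lambda=m$ in the supremum gives $c/s\ge1/\sqrt m$. Since
$4s+(\gamma c+C)^2>4s^2+\gamma^2c^2\ge4s\gamma c$, we have $q<1$. Using
$(\gamma c+C)^2\ge(\gamma^2+2K)c^2$, we also obtain
\begin{equation*}
  \frac\gamma{\Lambda_{\alpha,\gamma}}
  \ge4+\frac{\gamma^2+2K}m+\frac{4\gamma}{\sqrt m}>\frac\gamma\Lambda,
  \qquad
  \frac q{\Lambda_{\alpha,\gamma}}=\frac{4c}s(1+q)\ge\frac4{\sqrt m}.
\end{equation*}
Therefore, for all $t\ge0$,
\begin{equation*}
  \Lambda\Bigl(t-\frac2{\sqrt m}\Bigr)_{\!+}
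  \ge\Lambda_{\alpha,\gamma}\Bigl(t-\frac2{\sqrt m}\Bigr)
  \ge\Lambda_{\alpha,\gamma}t-\frac q2.
\end{equation*}
As $e^q\le1/(1-q)\le(1+q)/(1-q)$, the estimate \eqref{eq:delay} implies
\eqref{eq:FLL}. \qed

\end{document}
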